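# Pathwise Entropy and an Optimal Recursive Stochastic Algorithm for Control on General Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted control systems with known dynamics, driven by observed i.i.d. disturbances of unknown law. We determine how many disturbance samples are needed to learn a nearly optimal controller when only measurability is assumed. The governing quantity is the *pathwise entropy*, a discounted average of the logarithm of the number of state-action pairs that can be reached while the disturbance sequence is held fixed. It can be bounded by a constant even when the state space is infinite dimensional. For systems with pathwise entropy at most $\ell$ and effective horizon $H$, the minimax sample complexity is of order $H^3(\ell+\log(1/\delta))/\epsilon^2$, with no further logarithmic factor. The upper bound is attained by the time average of a new recursive stochastic algorithm with constant stepsize and batch size one. It follows from a regret inequality that holds on arbitrary Borel state and action spaces, for adaptively chosen costs, and simultaneously for all policies and all times. Empirical value iteration and sample average approximation can both require a factor of order $H$ more data.

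## 1. Introduction

In many control problems, the laws of motion are known and only the random input must be learned. A warehouse manager knows how stock responds to orders and to demand, but knows the demand only through records. Such a system evolves as
$$s_{t+1}=f(s_t,a_t,\xi_{t+1}),\tag{1.1}$$
where $s_t$ is the state, $a_t$ is the action, and the disturbances $\xi_t$ are i.i.d. with an unknown law $P$. Stage costs lie in $[0,1]$ and are discounted by $\alpha\in(0,1)$. We write $H=1/(1-\alpha)$.

One recorded disturbance can be substituted into (1.1) at every state and action. A batch $z_{k,1},\dots,z_{k,n}$ therefore defines the random Bellman operator
$$\hat T^n_k(v)(s)=\min_a\frac1n\sum_{i=1}^n\Big[c(s,a,z_{k,i})+\alpha v\big(f(s,a,z_{k,i})\big)\Big].\tag{1.2}$$
Iterating (1.2) with fresh batches is empirical value iteration [2]. Iterating it to convergence with one fixed batch is sample average approximation.

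Gupta, Chen, Pi, and Tendolkar [1] study empirical value iteration as an instance of a recursive stochastic algorithm (RSA), that is, a Markov chain generated by i.i.d. random operators. For finite models, they show that its time average converges to the mean of an invariant distribution, and they observe that this limit differs from the optimal value. They leave finite time guarantees, and uncountable state and action spaces, to future work. Behind both problems lies a basic question: on a general space, how much data does control require, and can the time average of an RSA make do with that amount?

For finite spaces, the answer is of order $H^3\log(|\mathcal S||\mathcal A|/\delta)/\epsilon^2$ samples per state-action pair [5, 6, 7]. We show that the number of states is the wrong quantity in general. Only the states that the controller can reach *under one and the same disturbance sequence* need to be counted.

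### 1.1. Our Contribution

1. We construct an RSA that consumes one sample per iteration, and we prove a regret inequality for it (Theorem 4.1). The state, action, and disturbance spaces are arbitrary Borel spaces. The price of competing with a policy is a relative entropy involving only its *current* state-action pair, conditioned on the past disturbances. No continuity, mixing, or function approximation is assumed.

2. For a finite action set and pathwise entropy at most $\ell$, it follows that $\lceil18H^3(\ell+\log(1/\delta))/\epsilon^2\rceil$ samples suffice for every $\epsilon\in(0,H]$. We prove a lower bound that matches this up to an absolute constant (Theorem 5.1).

3. We show that neither standard method attains this bound. On systems with two actions and bounded pathwise entropy, both can need order $H^2$ samples where order $H$ suffice (Proposition 5.2).

4. The same rate holds for problems with constraints and for equilibria among several controllers (Section 6).

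The results concern the amount of data. The algorithm is explicit, but evaluating it can take exponential time. Its output is a randomized controller for a given initial state, and this controller uses the disturbances that it observes.

### 1.2. Previous Work

For finite models with a generative model, the cubic dependence on $H$ is due to Azar, Munos, and Kappen [5]. Li, Wei, Chi, and Chen [6] extended it to the full range of $\epsilon$, and Zurek and Chen [7] recently obtained the exact logarithmic factor. These works assume independent samples at different state-action pairs, and they produce stationary state feedback. In our setting, one sample is shared by all pairs, and there may be uncountably many pairs. The loss of a factor $H$ by synchronous Q-learning was established in [8]. Our example for empirical value iteration rests on the same selection bias.

On continuous spaces, the bounds for fitted and empirical value iteration [3, 4] depend on a function class and its approximation error. Wang et al. [9] obtain parametric rates for distributionally robust versions of (1.1) under Lipschitz and boundedness assumptions. Sinclair et al. [10] study hindsight learning with exogenous inputs. Guo et al. [11] bound the sample complexity of decisions under product distributions by using finite supports or monotonicity. Closest in setting are Pla et al. [12], who prove minimax bounds for MDPs with i.i.d. exogenous contexts. Here the uncontrolled part of the state may depend on the entire past, and it need not be identified as a separate component. Sparse sampling [13] is independent of the state space, but it counts simulator calls, which are exponential in the horizon.

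Holding the disturbances fixed while varying the policy is the idea of PEGASUS [14], whose bounds depend on the complexity of a policy class and of the dynamics. PAC-Bayes control [15] pays a relative entropy on the space of whole policies. By data processing, the relative entropy of a single state-action pair is never larger, and it can stay bounded over all measurable policies.

Several ingredients of our algorithm are borrowed. Multiplicative updates of occupation measures appear in [16], and primal-dual methods drive them by Bellman residuals [17, 18]. Mirror descent indexed by disturbance histories is used for convex problems in [19]. Our update factor is related to the Prod algorithm [20], and the last step of our proof is the usual PAC-Bayes martingale argument [21, 22]. To our knowledge, the closed-form dual variable (4.2), the pathwise inequality of Lemma 7.2, and the resulting theorems are new.

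### 1.3. Outline of the Paper

Section 2 formulates the problem, and Section 3 bounds the pathwise entropy in examples. Section 4 presents the algorithm and the first main result. Section 5 states the minimax theorem, and Section 6 gives two applications. The main results are proved in Sections 7 and 8. Section 9 concludes.

### 1.4. Notations

All spaces are standard Borel, and all maps and kernels are Borel. We write $\langle\mu,g\rangle=\int g\,d\mu$. Relative entropy is denoted by $\mathrm{KL}$, and $\mathrm{kl}(p,q)$ is its value for two Bernoulli laws. Logarithms are natural. The set of finite disturbance sequences, or *histories*, is $\Xi^*=\bigsqcup_{t\ge0}\Xi^t$. The empty history is $\varnothing$, the history $h$ followed by $z$ is $hz$, and $\xi_{1:t}=(\xi_1,\dots,\xi_t)$.

## 2. Problem Formulation

Let $\mathcal S$, $\mathcal A$, and $\Xi$ be the state, action, and disturbance spaces. We write $x=(s,a)$ for an element of $\mathcal X=\mathcal S\times\mathcal A$. A *system* consists of these spaces, a map $f:\mathcal X\times\Xi\to\mathcal S$, and an initial state $s_0$. A *cost* is a function $c:\Xi^*\times\mathcal X\times\Xi\to[0,1]$. The usual stage cost does not depend on the first argument.

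A *strategy* $\sigma$ selects $a_t$ as a function of $\xi_{1:t}$ and of independent private randomness. Its cost is
$$J_c(\sigma)=\mathbb E\sum_{t\ge0}\alpha^tc(\xi_{1:t},s_t,a_t,\xi_{t+1})\in[0,H].$$
Let $J_c^*$ be the infimum over all strategies. A strategy is *$\epsilon$-optimal* if its cost is at most $J_c^*+\epsilon$.

A *policy* is a strategy that draws $a_t$ from a kernel $\sigma(\cdot\mid\xi_{1:t},s_t)$. Given any strategy, take as this kernel the conditional law of $a_t$ given $(\xi_{1:t},s_t)$. By induction on $t$, this preserves the law of $(\xi_{1:t},s_t,a_t)$, and hence the cost. Thus $J_c^*$ is also the infimum over policies.

For a policy $\sigma$ and $h\in\Xi^t$, let $\rho_h^\sigma$ be the law of $(s_t,a_t)$ when the first $t$ disturbances are fixed at $h$. It is defined recursively:

- the state marginal of $\rho^\sigma_\varnothing$ is the unit mass at $s_0$;
- the state marginal of $\rho^\sigma_{hz}$ is the image of $\rho^\sigma_h$ under $f(\cdot,z)$;
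- under $\rho_h^\sigma$, the action given the state $s$ has law $\sigma(\cdot\mid h,s)$.

The measures $\rho^\sigma_h$ **do not depend on $P$**, so a learner can use them. We have
$$J_c(\sigma)=\mathbb E\,C_c^\sigma(\xi),\qquad C_c^\sigma(\xi)=\sum_{t\ge0}\alpha^t\big\langle\rho^\sigma_{\xi_{1:t}},\,c(\xi_{1:t},\cdot,\xi_{t+1})\big\rangle.\tag{2.1}$$

**Definition 2.1.** Let $\mathcal A$ be finite. For $h\in\Xi^t$, let $\mathcal S_h$ be the set of states reached at time $t$, over all action sequences, when $\xi_{1:t}=h$. Put $R_t=|\mathcal A|\sup_{h\in\Xi^t}|\mathcal S_h|$. The *pathwise entropy* of the system is
$$\mathcal E=(1-\alpha)\sum_{t\ge0}\alpha^t\log R_t .$$

Since $|\mathcal A|\le R_t\le|\mathcal A|^{t+1}$, we always have $\log|\mathcal A|\le\mathcal E\le H\log|\mathcal A|$.

At iteration $k$, the learner receives a cost $c_k$ and a sample $z_k$. The principal case is a fixed cost $c_k=c$.

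**Assumption 2.2.** There is a filtration $(\mathcal F_k)_{k\ge0}$ such that $z_k$ is $\mathcal F_{k+1}$-measurable, has law $P$, and is independent of $\mathcal F_k$. The cost $c_k$ is jointly measurable with respect to $\mathcal F_k$ and its own arguments.

When a strategy or a cost depends on the data, $J$ is evaluated with the data frozen and with fresh disturbances.

### 2.1. Key Questions

Our first question is whether some RSA has a time average that is nearly optimal, with a finite time guarantee that needs no regularity of $f$ or $c$. Our second question is how many samples any method must use. We answer them in Sections 4 and 5.

## 3. Motivating Examples

In these examples the state is $s=(y,\zeta)$. The component $\zeta_t$ is an arbitrary known function of $\xi_{1:t}$, such as a forward curve or an entire price path.

### 3.1. Optimal Switching

A plant runs in one of $I$ modes. The current mode is $y$, and the action selects the next mode. Running and switching costs depend arbitrarily on $\zeta$. Fixing the disturbances fixes $\zeta_t$, so $R_t\le I^2$ and $\mathcal E\le2\log I$.

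### 3.2. Inventory Control with Lost Sales

There are $d$ products, with orders $a_t\in\{0,\dots,b\}^d$. Stocks evolve coordinatewise as $y_{t+1}=(y_t+a_t-D_{t+1})^+$, where the real-valued demands $D_{t+1}$ are functions of $(\zeta_t,\xi_{t+1})$. The cost may be nonconvex or discontinuous.

Fix the disturbances. A coordinate of $y_t$ is determined by the last time it was zero (or time $0$, if there is none) and by the total ordered since then. It therefore takes at most $(t+1)(tb+1)$ values. Thus $R_t\le((t+1)(b+1))^{2d}$, and Jensen's inequality gives $\mathcal E\le2d\log((b+1)H)$.

### 3.3. Compact State and Action Spaces

Let $y$ and $a$ range over compact metric spaces. Suppose that the next value of $y$ and the cost are $1$-Lipschitz in $(y,a)$ for the sum metric. Choose $\gamma$-nets $\mathcal Y_\gamma\ni y_0$ and $\mathcal A_\gamma$. Restrict the actions to $\mathcal A_\gamma$, and round $y$ to $\mathcal Y_\gamma$ after each step. The rounded system has $\mathcal E\le\log(|\mathcal Y_\gamma||\mathcal A_\gamma|)$.

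Drive both systems by the same disturbances and by actions that differ by at most $\gamma$. Their states at time $t$ differ by at most $2\gamma t$, so their total costs differ by at most $2\gamma H^2$. An $\epsilon$-optimal strategy for the rounded system is therefore $(\epsilon+4\gamma H^2)$-optimal for the original one.

### 3.4. Observations

In all three examples the state space may be infinite dimensional, and the optimal policy may depend on $\zeta$ in an arbitrary measurable way. Counting or covering the states gives no bound, and neither does counting the policies. The pathwise entropy is nonetheless small, because it ignores all variation that the controller does not cause.

## 4. The Random Operator and Its Time Averages

The action space is now arbitrary. Fix a stepsize $\eta\in(0,1/3]$ and a *reference kernel*
$$\mu_h(ds,da)=\lambda(ds\mid h)\,\kappa(da\mid h,s),\qquad h\in\Xi^*,$$
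where $\lambda$ and $\kappa$ are probability kernels chosen by the learner. Let $\nu=(1-\alpha)\sum_t\alpha^tP^{\otimes t}$, which is a probability measure on $\Xi^*$. The complexity of a policy is
$$L(\sigma)=\int\mathrm{KL}(\rho^\sigma_h\,\|\,\mu_h)\,\nu(dh)\in[0,\infty].\tag{4.1}$$
If $\mathcal A$ is finite and $\mu_h$ is uniform on $\mathcal S_h\times\mathcal A$, then $L(\sigma)\le\mathcal E$ for every $\sigma$ and every $P$.

The state of the algorithm is a *weight*: a function $w:\Xi^*\times\mathcal X\to(0,\infty)$ with $\log w$ bounded and $\langle\mu_h,w(h,\cdot)\rangle=1$ for every $h$. A weight determines three objects.

1. **A target law** $\mu^w_h(dx)=w(h,x)\mu_h(dx)$. It need not be consistent with the dynamics.

2. **A policy** $\pi^w(da\mid h,s)\propto w(h,s,a)\kappa(da\mid h,s)$. This is the conditional law of the action under the target. We write $\rho^w_h$ for $\rho_h^{\pi^w}$, the law that this policy actually produces.

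3. **A dual variable.** Let $m(h,\cdot)$ and $r(h,\cdot)$ be the densities of the state marginals of $\mu^w_h$ and $\rho^w_h$ with respect to their sum. Define
$$v(h,s)=\min\left\{1,\ \frac1{3\eta}\Big(1-\frac{m(h,s)}{r(h,s)}\Big)^+\right\},\tag{4.2}$$
with $v=0$ where $r=0$. It charges the states that the policy visits more often than the target does.

Appendix A fixes measurable versions of these densities. Given a cost $c$ and a disturbance $z$, define the residual
$$e(h,x,z)=(1-\alpha)c(h,x,z)+\alpha v\big(hz,f(x,z)\big)-v(h,s)\in[-1,1]\tag{4.3}$$
and the operator
$$\hat T_{c,z}(w)(h,x)=\frac{w(h,x)}{\big(1+\eta e(h,x,z)\big)Z(h,z)},\qquad Z(h,z)=\int\frac{\mu^w_h(dx)}{1+\eta e(h,x,z)}.\tag{4.4}$$
The product $(1+\eta e)Z$ lies in $[1/2,2]$, so $\hat T_{c,z}(w)$ is again a weight. The algorithm is
$$w_0=1,\qquad w_{k+1}=\hat T_{c_k,z_k}(w_k),\qquad\pi_k=\pi^{w_k}.\tag{4.5}$$
The single sample $z_k$ is used at every history. For a fixed cost, $(w_k)$ is a time-homogeneous Markov chain generated by i.i.d. random operators. Our first main result is the following.

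**Theorem 4.1.** *Let Assumption 2.2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $N\ge1$ and all policies $\sigma$,*
$$\Big(1-\frac{3\eta}2\Big)\sum_{k=0}^{N-1}J_{c_k}(\pi_k)\ \le\ \sum_{k=0}^{N-1}J_{c_k}(\sigma)+\frac{H^2}{\eta}\Big(3L(\sigma)+2\log\frac1\delta\Big).\tag{4.6}$$

**Proof.** See Section 7. ∎

Let $\bar\pi_N$ be the strategy that draws $k$ uniformly from $\{0,\dots,N-1\}$ once and then follows $\pi_k$. Its cost is the time average of the costs of the $\pi_k$.

**Corollary 4.2.** *Let $\epsilon\in(0,H]$, $\ell\ge0$, $\eta=\epsilon/(3H)$, and*
$$N\ge\frac{18H^3(\ell+\log(1/\delta))}{\epsilon^2}.$$
*With probability at least $1-\delta$, every policy with $L(\sigma)\le\ell$ satisfies*
$$\frac1N\sum_{k<N}\big[J_{c_k}(\pi_k)-J_{c_k}(\sigma)\big]\le\epsilon .$$
*In particular, suppose that the cost is fixed, $\mathcal A$ is finite, $\mathcal E\le\ell$, and $\mu_h$ is uniform on $\mathcal S_h\times\mathcal A$. Then $\bar\pi_N$ is $\epsilon$-optimal with probability at least $1-\delta$.*

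**Proof.** Since $J\le H$, (4.6) bounds the average by $3\eta H/2+3H^2(\ell+\log(1/\delta))/(\eta N)$. Each term is at most $\epsilon/2$. ∎

The next corollary controls the long-run average without any invariant distribution. It also gives the rate $1/N$ when some policy of finite complexity has zero cost.

**Corollary 4.3.** *For a fixed cost, almost surely,*
$$\limsup_{N\to\infty}J_c(\bar\pi_N)\le\frac{\inf\{J_c(\sigma):L(\sigma)<\infty\}}{1-3\eta/2}.$$
*If $\eta=1/3$, then with probability at least $1-\delta$, for all $N$ and $\sigma$,*
$$J_c(\bar\pi_N)\le2J_c(\sigma)+\frac{18H^2(L(\sigma)+\log(1/\delta))}{N}.$$

**Proof.** Divide (4.6) by $N$. For the first claim, let $N\to\infty$ and then $\delta\to0$. For the second, substitute $\eta=1/3$. ∎

## 5. The Minimax Sample Complexity

A *learning rule* maps $N$ samples, measurably and possibly at random, to a strategy. It may depend on the system and the cost. It is *$(\epsilon,\delta)$-correct* if, for every $P$, its output is $\epsilon$-optimal with probability at least $1-\delta$.

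Fix $\alpha$, an integer $A$, and $\ell$. Let $N^*$ be the least $N$ such that an $(\epsilon,\delta)$-correct rule exists for every cost and every system with $A$ actions and $\mathcal E\le\ell$. Our second main result determines $N^*$ up to an absolute constant.

**Theorem 5.1.** *Let $A\ge2$, $2\log A\le\ell\le H\log A$, $0<\epsilon\le H/800$, and $0<\delta\le1/8$. Then*
$$\frac{H^3(\ell+\log(1/\delta))}{2\cdot10^6\,\epsilon^2}\ \le\ N^*\ \le\ \left\lceil\frac{18H^3(\ell+\log(1/\delta))}{\epsilon^2}\right\rceil .$$

**Proof.** The upper bound is Corollary 4.2. The lower bound is proved in Section 8. ∎

The range of $\ell$ covers every possible value of the pathwise entropy, up to a factor of two.

Suppose that $\mathcal E$ is bounded, $\delta$ is fixed, and $\epsilon$ is a fixed fraction of $H$. Then $O(H)$ samples suffice, which amounts to watching the disturbances for a constant number of horizons. The two standard methods do not achieve this.

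**Proposition 5.2.** *Let $H\ge2$. For each statement below, there are a system with two actions and $\mathcal E\le\log6$, a cost, and a law $P$ for which it holds.*

1. *If $1\le N\le H^2/25$, then almost surely every strategy that is optimal for the empirical law of $N$ samples has cost at least $J_c^*+H/4$.*
2. *Run $k\ge1$ iterations of (1.2) from zero, with fresh batches of size $n$. Choose the first action greedily with respect to the last iterate or the time average of the iterates. If $nk\le H^2/144$, the resulting cost is at least $J_c^*+H/12$ with probability at least $1/2$.*

**Proof.** See Appendix B. ∎

## 6. Constraints and Several Controllers

Theorem 4.1 allows the costs to react to the algorithm. This lets us treat problems that go beyond a single Bellman equation. Throughout this section, $\epsilon\in(0,H]$.

**Corollary 6.1.** *Let $c^1,\dots,c^I$ be costs and $b_1,\dots,b_I\in[0,H]$. Suppose that some policy $\sigma$ with $L(\sigma)\le\ell$ satisfies $J_{c^i}(\sigma)\le b_i$ for all $i$. Put $K=\lceil72H^2(\ell+\log(I/\delta))/\epsilon^2\rceil$. With at most $3HK$ samples in expectation, one can find a strategy $\bar\pi$ such that, with probability at least $1-2\delta$, $J_{c^i}(\bar\pi)\le b_i+\epsilon$ for all $i$.*

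**Proof.** Run (4.5) with $\eta=\epsilon/(6H)$ for $K$ blocks of $\lceil H\rceil$ iterations, and return the time average. In block $j$, use the cost $\sum_i\omega_j(i)c^i$, where the probability vector $\omega_j$ is specified below. Let $G_j(i)$ be the average of $(J_{c^i}(\pi_k)-b_i)/H$ over block $j$. By Corollary 4.2, with probability at least $1-\delta$,
$$\frac1K\sum_j\langle\omega_j,G_j\rangle\le\frac\epsilon{2H}.$$

After block $j$, draw $(h,z)\sim\nu\otimes P$, which takes $H$ fresh samples in expectation. Let $g_j(i)\in[-1,1]$ be the block average of $\langle\rho^{\pi_k}_h,c^i(h,\cdot,z)\rangle-b_i/H$. By (2.1), its conditional mean is $G_j(i)$. Choose $\omega_j$ by exponential weights on the gains $g_1,\dots,g_{j-1}$. With the standard tuning [23, Theorem 2.2],
$$\max_i\sum_j\big[g_j(i)-\langle\omega_j,g_j\rangle\big]\le\sqrt{2K\log I}.$$
Given the past, each summand lies in an interval of length $2$. By the Azuma–Hoeffding inequality and a union bound, replacing $g$ by $G$ increases the left side by at most $\sqrt{2K\log(I/\delta)}$, with probability at least $1-\delta$. On both events, for every $i$,
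$$\frac1K\sum_jG_j(i)\le\frac\epsilon{2H}+2\sqrt{\frac{2\log(I/\delta)}K}\le\frac\epsilon H.\qquad∎$$

Next consider $I$ controllers. Each has its own system, with finitely many actions and pathwise entropy at most $\ell$, and all systems are driven by the same disturbances. Controller $i$ observes the disturbances and its own state, and pays $c^i(x^1,\dots,x^I,z)\in[0,1]$. A law on policy profiles is an *$\epsilon$-coarse correlated equilibrium* if no controller can save more than $\epsilon$ by committing in advance to another policy.

**Corollary 6.2.** *With $N\ge18H^3(\ell+\log(I/\delta))/\epsilon^2$ samples, one can find an $\epsilon$-coarse correlated equilibrium with probability at least $1-\delta$.*

**Proof.** Each controller runs (4.5) on the same samples, tuned as in Corollary 4.2. Let $c^i_k(h,x^i,z)$ be the mean of $c^i$ when the other pairs $x^j$ are drawn independently from $\rho_h^{\pi^j_k}$. This cost is $\mathcal F_k$-measurable. The systems evolve independently given the disturbances, so $J_{c^i_k}(\sigma)$ is the cost to controller $i$ of playing $\sigma$ against the others' $k$th policies. Apply Corollary 4.2 to each controller with $\delta/I$ in place of $\delta$, and return the uniform law on the $N$ profiles. ∎

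## 7. Proof of Theorem 4.1

Define
$$\varphi(u)=u-\frac{3\eta}2u^2\quad(0\le u\le1),\qquad\psi(e)=\frac e{1+\eta e}\quad(-1\le e\le1).$$
The proof has three steps. The first two are deterministic.

*Step 1:* We isolate the property for which (4.2) was chosen.

**Lemma 7.1.** *Let $m,r\ge0$, and let $v$ be given by (4.2). For every $u\in[0,1]$,*
$$m\,\psi(u-v)\ge r\big(\varphi(u)-\varphi(v)\big).$$

**Proof.** Put $e=u-v$, and note that $\varphi'(v)=1-3\eta v\in[0,1]$. There are three cases.

- If $0<v<1$, then $m=r\varphi'(v)$.
- If $v=0$, then $m\ge r\varphi'(v)$ and $\psi(e)\ge0$.
- If $v=1$, then $m\le r\varphi'(v)$ and $\psi(e)\le0$.

In each case, $m\psi(e)\ge r\varphi'(v)\psi(e)$. Since $1+\eta e\ge2/3$,
$$\psi(e)=e-\frac{\eta e^2}{1+\eta e}\ge e-\frac{3\eta}2e^2 .$$
Using $0\le\varphi'(v)\le1$, we obtain $\varphi'(v)\psi(e)\ge\varphi'(v)e-\frac{3\eta}2e^2=\varphi(u)-\varphi(v)$. ∎

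*Step 2:* We compare the learner with an arbitrary policy along a fixed disturbance sequence. Bounding $\psi(e)-e$ separately at each stage would lose a term of order $\eta$ at each of roughly $H$ stages. The next lemma loses such a term only once, and this is the source of the optimal dependence on $H$.

**Lemma 7.2.** *Fix a weight $w$, a cost $c$, a policy $\sigma$, and any sequence $\xi=(\xi_1,\xi_2,\dots)$. Write $h_t=\xi_{1:t}$ and $e_t=e(h_t,\cdot,\xi_{t+1})$. Then*
$$\sum_{t\ge0}\alpha^t\Big[\langle\mu^w_{h_t},\psi(e_t)\rangle-\langle\rho^\sigma_{h_t},e_t\rangle\Big]\ \ge\ (1-\alpha)\Big[\Big(1-\frac{3\eta}2\Big)C^{\pi^w}_c(\xi)-C^\sigma_c(\xi)\Big].$$

**Proof.** Write $v_t=v(h_t,\cdot)$, viewed also as a function on $\mathcal X$. Put
$$\tilde c_t=c(h_t,\cdot,\xi_{t+1}),\qquad u_t=(1-\alpha)\tilde c_t+\alpha\,v_{t+1}\circ f(\cdot,\xi_{t+1}).$$
Then $0\le u_t\le1$ and $e_t=u_t-v_t$. All integrands below are uniformly bounded, so all series converge absolutely.

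The image of $\rho^\sigma_{h_t}$ under $f(\cdot,\xi_{t+1})$ is the state marginal of $\rho^\sigma_{h_{t+1}}$. Hence
$$\langle\rho^\sigma_{h_t},e_t\rangle=(1-\alpha)\langle\rho^\sigma_{h_t},\tilde c_t\rangle+\alpha\langle\rho^\sigma_{h_{t+1}},v_{t+1}\rangle-\langle\rho^\sigma_{h_t},v_t\rangle .$$
Multiplying by $\alpha^t$ and summing gives
$$\sum_t\alpha^t\langle\rho^\sigma_{h_t},e_t\rangle=(1-\alpha)C^\sigma_c(\xi)-v_0(s_0).\tag{7.1}$$

The measures $\mu^w_{h_t}$ and $\rho^w_{h_t}$ have the same conditional law of the action given the state, namely $\pi^w$. Therefore $m(h_t,s)$ and $r(h_t,s)$ are also their densities on $\mathcal X$ with respect to their sum. Integrate Lemma 7.1 against this sum, and then use the concavity of $\varphi$:
$$\begin{aligned}\langle\mu^w_{h_t},\psi(e_t)\rangle&\ge\langle\rho^w_{h_t},\varphi(u_t)-\varphi(v_t)\rangle\\&\ge(1-\alpha)\langle\rho^w_{h_t},\varphi(\tilde c_t)\rangle+\alpha\langle\rho^w_{h_{t+1}},\varphi(v_{t+1})\rangle-\langle\rho^w_{h_t},\varphi(v_t)\rangle .\end{aligned}$$
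This telescopes in the same way. Since $(1-3\eta/2)u\le\varphi(u)\le u$ on $[0,1]$,
$$\sum_t\alpha^t\langle\mu^w_{h_t},\psi(e_t)\rangle\ge(1-\alpha)\Big(1-\frac{3\eta}2\Big)C^{\pi^w}_c(\xi)-v_0(s_0).\tag{7.2}$$
Subtracting (7.1) from (7.2) proves the lemma. ∎

*Step 3:* We now use the fact that a sample has the same law as the next disturbance. Let $e^k$ and $Z^k$ be the functions in (4.3) and (4.4) associated with $(w_k,c_k)$. Define
$$y_k(h,x,z)=\big(1+\eta e^k(h,x,z)\big)Z^k(h,z),\qquad q_k(h,x)=\int\sqrt{y_k(h,x,z)}\,P(dz).$$
Both functions are $\mathcal F_k$-measurable, and
$$w_{k+1}(h,x)=w_k(h,x)/y_k(h,x,z_k).\tag{7.3}$$
Let $Q^\sigma(dh,dx)=\nu(dh)\rho^\sigma_h(dx)$ and $Q(dh,dx)=\nu(dh)\mu_h(dx)$.

**Lemma 7.3.** *For every realization of the data, every $k$, and every policy $\sigma$,*
$$\langle Q^\sigma,-\log q_k\rangle\ge\frac\eta{2H^2}\Big[\Big(1-\frac{3\eta}2\Big)J_{c_k}(\pi_k)-J_{c_k}(\sigma)\Big].$$

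**Proof.** Since $1/(1+\eta e)=1-\eta\psi(e)$, we have $Z^k(h,z)=1-\eta\langle\mu^{w_k}_h,\psi(e^k(h,\cdot,z))\rangle$. The inequality $\sqrt{ab}\le(a+b)/2$ gives
$$1-\sqrt{y_k(h,x,z)}\ge\frac\eta2\Big[\big\langle\mu^{w_k}_h,\psi(e^k(h,\cdot,z))\big\rangle-e^k(h,x,z)\Big].$$
Integrate against $Q^\sigma(dh,dx)P(dz)$, and use $-\log q_k\ge1-q_k$. Under $\nu\otimes P$, the history $h$ has length $t$ with probability $(1-\alpha)\alpha^t$. Given this length, $(h,z)$ has the law of $(\xi_{1:t},\xi_{t+1})$. Thus, in the notation of Lemma 7.2 with $w=w_k$ and $c=c_k$,
$$\langle Q^\sigma,-\log q_k\rangle\ge\frac\eta2(1-\alpha)\,\mathbb E_\xi\sum_{t\ge0}\alpha^t\Big[\langle\mu^{w_k}_{h_t},\psi(e_t)\rangle-\langle\rho^\sigma_{h_t},e_t\rangle\Big].$$
Now apply Lemma 7.2 and (2.1). ∎

It remains to bound the sum over $k$ of the left sides in Lemma 7.3. Define
$$Y_N(h,x)=\prod_{k<N}\frac{\sqrt{y_k(h,x,z_k)}}{q_k(h,x)},\qquad U_N=\langle Q,Y_N\rangle .$$
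By Assumption 2.2, $(Y_N(h,x))_{N\ge0}$ is a positive martingale for each $(h,x)$. By Fubini's theorem, $(U_N)$ is a positive martingale with $U_0=1$. Ville's maximal inequality shows that, with probability at least $1-\delta$,
$$U_N\le1/\delta\quad\text{for all }N.\tag{7.4}$$
This event does not involve $\sigma$.

For bounded $g$, the Donsker–Varadhan inequality states that $\langle\rho,g\rangle\le\mathrm{KL}(\rho\|\mu)+\log\langle\mu,\exp g\rangle$. Apply it at each $h$, integrate against $\nu$, and use Jensen's inequality. This yields
$$\langle Q^\sigma,g\rangle\le L(\sigma)+\log\langle Q,\exp g\rangle .$$
The functions $\log Y_N$ and $\log w_N$ are bounded, and $\langle Q,w_N\rangle=1$. Hence, on the event (7.4),
$$\langle Q^\sigma,\log Y_N\rangle\le L(\sigma)+\log\frac1\delta,\qquad\langle Q^\sigma,\log w_N\rangle\le L(\sigma).$$
By (7.3), $\sum_{k<N}(-\log q_k)=\log Y_N+\frac12\log w_N$. Therefore
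$$\sum_{k<N}\langle Q^\sigma,-\log q_k\rangle\le\frac32L(\sigma)+\log\frac1\delta$$
for all $N$ and $\sigma$. Combining this with Lemma 7.3 gives (4.6). ∎

## 8. Proof of Theorem 5.1

We place the two-state chain of [5] at the leaves of a tree. The hypotheses imply $H\ge2$, and thus $\alpha\ge1/2$. Put
$$D=\lfloor\ell/\log A\rfloor-1,\qquad M=A^D,\qquad\theta=264\,\epsilon/H .$$
Then $1\le D\le H-1$, $\log M\ge\ell/3$, and $\theta\le1/3$.

*Step 1: The system.* The states are the action strings of length at most $D$, together with one absorbing state. The initial state is the empty string, and each of the first $D$ actions is appended to it. Number the $M$ strings of length $D$, which we call leaves, and let $\Xi=\{0,1\}^M$. At leaf $j$, whatever the action, the system is absorbed if $\xi(j)=1$ and stays otherwise. The cost is $1$ at the leaves and $0$ elsewhere.

The state is determined by the disturbances and the first $D$ actions. Thus $R_t\le A^{D+1}$ and $\mathcal E\le\ell$.

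Let $p=1/(2H)$ and $p'=(1+\theta)p$. Under $P_0$, the coordinates of $\xi$ are independent Bernoulli variables with mean $p$. Under $P_j$, the mean of coordinate $j$ is changed to $p'$. Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, $p\le1/4$, and $p\le p'\le1/2$,
$$\max\{\mathrm{kl}(p',p),\mathrm{kl}(p,p')\}\le\frac{\theta^2p}{1-p}\le\beta:=\frac{2\theta^2}{3H}.\tag{8.1}$$

The cost-to-go from a leaf with absorption probability $u$ is $1/(1-\alpha+\alpha u)$. Under $P_j$, entering a leaf other than $j$ therefore adds
$$\alpha^D\frac{\alpha\theta p}{(1-\alpha+\alpha p)(1-\alpha+\alpha p')}\ \ge\ \alpha^D\,\frac{\alpha\theta H}6\ \ge\ \frac{\theta H}{33}=8\epsilon$$
to the cost. Here we used $\alpha^D\ge(1-1/H)^{H-1}\ge\exp(-1)$. Hence a strategy that is $\epsilon$-optimal under $P_j$ enters leaf $j$ with probability at least $7/8$ under $P_j$.

*Step 2: Dependence on $\ell$.* Consider an $(\epsilon,\delta)$-correct rule with $N$ samples. Let $\Pi_j$ be the law of the leaf entered when both the data and the subsequent disturbances have law $P_j$. This leaf depends on at most $N+D$ disturbances and on independent randomness. By (8.1), $\mathrm{KL}(\Pi_j\|\Pi_0)\le(N+D)\beta$.

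For $j\ge1$ we have $\Pi_j(j)\ge(7/8)^2>3/4$, while the average of $\Pi_0(j)$ over $j$ is $1/M$. Data processing and the joint convexity of $\mathrm{kl}$ give
$$(N+D)\beta\ge\mathrm{kl}(3/4,1/M)\ge\tfrac16\log M .$$
The last inequality holds for $M=2$ because $\mathrm{kl}(3/4,1/2)>0.13$. It holds for $M\ge3$ because $\mathrm{kl}(3/4,1/M)\ge\frac34\log M-0.57$.

Thus $N+D\ge H\log M/(4\theta^2)$. The right side is at least $2D$, since $H\ge2$, $\theta\le1/3$, and $\log M\ge D\log2$. It follows that
$$N\ge\frac{H\log M}{8\theta^2}\ge\frac{H\ell}{24\theta^2}.\tag{8.2}$$

*Step 3: Dependence on $\delta$.* By (8.1), $\mathrm{KL}(P_1\|P_2)\le2\beta$. By Pinsker's inequality, the total variation distance between $P_1^{\otimes D}$ and $P_2^{\otimes D}$ is at most $\sqrt{D\beta}<3/4$. In view of Step 1, no strategy is $\epsilon$-optimal under both $P_1$ and $P_2$.

Let $B$ be the event that the output is $\epsilon$-optimal under $P_1$. Then $\mathbb P_1(B^c)\le\delta$ and $\mathbb P_2(B)\le\delta$, where $\mathbb P_j$ refers to data drawn from $P_j$. The Bretagnolle–Huber inequality [24, Theorem 14.2] states that
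$$\mathbb P_1(B^c)+\mathbb P_2(B)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\big).$$
Hence $2\delta\ge\frac12\exp(-2N\beta)$. Since $\delta\le1/8$,
$$N\ge\frac{3H}{4\theta^2}\log\frac1{4\delta}\ge\frac H{4\theta^2}\log\frac1\delta.\tag{8.3}$$
Together, (8.2) and (8.3) give $28N\ge H(\ell+\log(1/\delta))/\theta^2$. The theorem follows because $28\cdot264^2<2\cdot10^6$. ∎

## 9. Conclusion

When the dynamics are known and the disturbances are observed, the minimax sample complexity of discounted control is governed by the pathwise entropy. The optimal rate is attained by averaging an RSA with constant stepsize and batch size one. The analysis needs neither a contraction property nor an invariant distribution.

Two questions remain. The first is whether the same bound, without extra logarithmic factors, can be attained by a controller that observes only the state. The second is to identify systems for which the operator (4.4) can be evaluated or approximated efficiently.

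## Appendix A. Measurability

Fix a refining sequence of finite Borel partitions of $\mathcal S$ that generates its $\sigma$-algebra. Let $B_j(s)$ be the cell of the $j$th partition containing $s$. If $\bar\mu$ and $\bar\rho$ are the state marginals of $\mu^w_h$ and $\rho^w_h$, set
$$r(h,s)=\limsup_{j\to\infty}\frac{\bar\rho(B_j(s))}{(\bar\mu+\bar\rho)(B_j(s))},\qquad m=1-r,$$
with $0/0=0$. By the martingale convergence theorem, these are densities with respect to $\bar\mu+\bar\rho$. They are defined everywhere and are jointly measurable in $s$ and in any parameter on which the two measures depend measurably. The other operations in (4.3)–(4.5) are compositions and integrations against kernels. By induction, $w_k$ is jointly measurable with respect to $\mathcal F_k$ and $(h,x)$.

For finite $\mathcal A$, the uniform law on $\mathcal S_h$ is a Borel kernel. To see this, list the states reached by the $|\mathcal A|^t$ action sequences, weight each entry by the reciprocal of its multiplicity, and normalize. The multiplicities are Borel in $h$ because the diagonal of $\mathcal S\times\mathcal S$ is Borel.

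## Appendix B. Proof of Proposition 5.2

In both systems, the cost at time zero is $0$, and the first action leads either to a *safe* absorbing state or to a *risky* branch.

*Part 1.* Let $P$ be uniform on $[0,1]$. The safe state costs $1/2$ per step. In the risky branch, the state at time $t\ge1$ is $\xi_{1:t}$, and the actions have no effect. The cost there is $1$ if the entries of the state are distinct, and $0$ otherwise. Thus $R_t\le4$. Under $P$, the safe choice costs $\alpha H/2$ and the risky choice costs $\alpha H$.

Under the empirical law, $t$ draws are distinct with probability at most $\exp(-t(t-1)/(2N))$. The empirical cost of the risky choice is therefore at most
$$\alpha\sum_{i\ge0}\exp\Big(-\frac{i^2}{2N}\Big)\le\alpha\Big(1+\sqrt{\pi N/2}\Big)\le2.3\,\alpha\sqrt N<\frac{\alpha H}2 .$$
Every empirically optimal strategy makes the risky choice and loses $\alpha H/2\ge H/4$.

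*Part 2.* Let $\xi$ have two independent Bernoulli coordinates with mean $1/H$. The safe state costs $1/6$ per step. The risky state costs $0$. From it, action $a$ leads to an absorbing *broken* state with cost $1$ if $\xi(a)=1$, and leaves the state unchanged otherwise. Thus $R_t\le6$. Under every strategy, the cost-to-go from the risky state is $\alpha H/(1+\alpha)\ge H/3$. The risky choice therefore loses at least $\alpha H/6\ge H/12$.

Let $\hat v_j$ be the $j$th iterate, and put $b_j=\sum_{i<j}\alpha^i$. Then $\hat v_j(\text{broken})=b_j$ and $\hat v_j(\text{safe})=b_j/6$. Let $n_{j,1}$ and $n_{j,2}$ count the ones in the two coordinates of batch $j$, and put $\chi_j=\min\{n_{j,1},n_{j,2}\}/n$. We have
$$0\le\hat v_{j+1}(\text{risky})\le\alpha\big(\hat v_j(\text{risky})+\chi_jb_j\big).$$
The minimum of two nonnegative integers is at most their product, so $\mathbb E\chi_j\le\min\{1/H,\,n/H^2\}$. Hence, for $1\le j\le k$,
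$$\mathbb E\,\hat v_j(\text{risky})\le\min\{j,H\}\,b_j\,\mathbb E\chi_0\le\frac{\min\{k,n\}}H\,b_j\le\frac{b_j}{12}=\frac12\hat v_j(\text{safe}).$$
By linearity, the same comparison holds for the time average. By Markov's inequality, the risky state has strictly smaller estimated value with probability at least $1/2$. On that event, the greedy action is the risky one. ∎
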